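# Local excitation and lateral inhibition can yield delay-induced waves at every damping, while gamma-exponential kernels obey sharp thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much damping is compatible with the delay-induced instabilities that Hutt found in one-dimensional fields of damped oscillators. We consider the first linear instability of the uniform state, for kernels with one sign change, an inhibition-to-excitation ratio $0<a<1$ and a common propagation speed. For differences of Gaussians this instability is a wave at every damping $\gamma$ and every $a$, provided the speed exceeds an explicit bound and the inhibition is wide enough. For Hutt's gamma-exponential kernels with shape parameter $p\le1$, and for $\gamma\ge1$, some choice of ranges and speed makes it oscillatory if and only if $a>2p/(1+p)$. For the same kernels with sufficiently wide inhibition, waves require $\gamma<1/\sqrt2$, and this constant is best possible.

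## 1 Introduction

In spatial systems with nonlocal coupling, a finite propagation speed can turn a stationary instability into an oscillatory one. Waves are usually associated with local inhibition and lateral excitation, and stationary patterns or global oscillations with the opposite arrangement [2, 3]. Atay and Hutt [4] derived stability conditions, frequency bounds and a large-speed expansion for general kernels. Related work treats gamma-distributed kernels [5], amplitude equations [6] and extensions of classical pattern-forming equations [7]. For a constant delay and boxcar kernels, Senk et al. [8] again found that waves need excitation to be wider than inhibition.

Hutt [1] challenged this picture. He coupled damped oscillators by a divergent gamma kernel of excitation and an exponential kernel of inhibition, and obtained waves from a first-order expansion in the delay and from a simulation. That example has two limitations. Its damping is $\gamma=0.2$, whereas second-order synapses with real time constants have $\gamma\ge2$. Moreover, its kernel becomes excitatory again at large distances.

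This paper asks how far the damping can be raised when the kernel changes sign exactly once. We use the exact characteristic equation and always compare with the stationary threshold. There are three main answers.

- With smooth and wide inhibition, for instance Gaussian, and a speed above an explicit bound, a wave comes first at any given damping (Theorem 2).
- For the one-root kernels of [1], a common speed and $\gamma\ge1$, an oscillation can come first exactly when $a>2p/(1+p)$ (Theorem 3). Thus the divergence of the kernel, $p<1$, is what lets overdamped elements oscillate.
- For the same kernels, a common speed and wide inhibition, the sharp damping bound for waves is $1/\sqrt2$ (Theorem 4). An arbitrarily slight rounding of the inhibitory cusp removes this bound.

To our knowledge these results are new. Section 2 treats general kernels and Section 3 the gamma-exponential family. Section 4 collects the conclusions, and the Appendix proves one trigonometric inequality.

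## 2 The generic model

We consider the model of [1] without additional local dynamics,

$$
(\partial_t^2+\gamma\partial_t+1)V(x,t)=I_0+\int_{\mathbb R}\Big(a_KK(y)\,S\big[V(x-y,t-\tfrac{|y|}{v_K})\big]-a_LL(y)\,S\big[V(x-y,t-\tfrac{|y|}{v_L})\big]\Big)dy .
$$

Here $\gamma>0$, the kernels $K,L$ are even probability densities with finite second moments, and $a=a_L/a_K\in(0,1)$. As in [1], the control parameter is the gain $s=a_KS'(V_0)>0$ at the uniform state $V_0$. A mode $e^{\lambda t+ikx}$ obeys

$$
T(\lambda)=sF(\lambda,k),\qquad T(\lambda)=\lambda^2+\gamma\lambda+1,\qquad F=F_K-aF_L, \tag{1}
$$

where $F_K=\int K(y)e^{-\lambda|y|/v_K}\cos ky\,dy$ and $F_L$ is defined likewise. Put $M=K-aL$ and

$$
G(\kappa)=2\int_0^\infty M(y)e^{-i\kappa y}dy=P(\kappa)+iQ(\kappa).
$$

The even function $P$ is the Fourier transform of $M$, and $Q$ is odd. With $P_*=\max P\ge1-a$, the stationary threshold is $s_0=1/P_*$.

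Let $s_c$ be the infimum of the gains for which (1) has a root with $\operatorname{Re}\lambda>0$ and real $k$. A *critical mode* is a root $(i\omega,k)$ at $s=s_c$. By symmetry we take $\omega,k\ge0$, and we call the mode *travelling* if $\omega,k>0$.

**Lemma 1.** *Let $H=F/T$.*

*(i) We have $0<s_c\le s_0$. At $s=s_c$ there is a critical mode and no root with $\operatorname{Re}\lambda>0$.*

*(ii) Let $k(\omega)$ be continuous on a compact interval, and let $s_1>0$. Suppose that $\operatorname{Im}H(i\omega,k(\omega))$ has opposite signs at the endpoints and that all real values of $H(i\omega,k(\omega))$ exceed $1/s_1$. Then $s_c<s_1$.*

*(iii) At a critical mode, the real Jacobian of $(\omega,k)\mapsto T(i\omega)-s_cF(i\omega,k)$ vanishes.*

*Proof.* (i) On $\operatorname{Re}\lambda\ge0$ the function $H$ is continuous and bounded. It tends to zero as $|\lambda|+|k|\to\infty$, by the growth of $T$ and the Riemann–Lebesgue lemma. Taking real $\lambda\downarrow0$ at a maximizer of $P$ gives $s_c\le s_0$. Boundedness gives $s_c>0$, and compactness gives a root at $s_c$ with $\operatorname{Re}\lambda\ge0$. If such a root had $\operatorname{Re}\lambda>0$, the open mapping theorem would give a real value of $H$ above $1/s_c$, contradicting the definition of $s_c$.

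(ii) For small $\varepsilon>0$, the intermediate value theorem gives $\omega_\varepsilon$ such that $H(\varepsilon+i\omega_\varepsilon,k(\omega_\varepsilon))$ is real. All limit points of these values as $\varepsilon\to0$ exceed $1/s_1$.

(iii) Otherwise the implicit function theorem gives roots $(\varepsilon+i\omega,k)$ at $s_c$ for small $\varepsilon>0$, contradicting (i). ∎

We call the first instability *stationary* if $s_c=s_0$ and *oscillatory* if $s_c<s_0$. In the latter case all critical modes have $\omega>0$. It is then a *wave* if they all have $k>0$, and a *global oscillation* if they all have $k=0$.

For a common speed $v_K=v_L=v$, the standard splitting into two half-lines gives

$$
F(i\omega,k)=\tfrac12\big(G(\kappa_+)+G(\kappa_-)\big)=:\bar P+i\bar Q,\qquad \kappa_\pm=\omega/v\pm k .
$$

A critical mode with $\omega>0$ therefore satisfies

$$
1-\omega^2=s_c\bar P,\qquad \gamma\omega=s_c\bar Q. \tag{2}
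$$

Eliminating $\omega$, we obtain

$$
\bar Q>0,\qquad \bar Q^2=\gamma^2s_c^{-1}(s_c^{-1}-\bar P)\ \ge\ \gamma^2P_*(P_*-\bar P), \tag{3}
$$

and the last inequality is strict if $s_c<s_0$.

First we fix the kernel and let the damping grow. The deciding quantity is then the sine transform at the Turing wavenumber.

**Theorem 1.** *Let $v_K=v_L=v$. Suppose that $P$ has a unique maximizer $k_0$ in $[0,\infty)$, and that $P''(k_0)<0$ if $k_0>0$.*

*(a) If $Q(k_0)>0$, then for every $\gamma>0$ there is a speed for which the first instability is oscillatory.*

*(b) For all sufficiently large $\gamma$ and all speeds, no critical mode is travelling. If $Q(k_0)<0$ or $k_0=0$, the first instability is then stationary.*

*Proof.* The identity $|y|=\pi^{-1}\int_{\mathbb R}(1-\cos hy)h^{-2}dh$ gives

$$
Q'(k_0)=-\frac1{2\pi}\int_{\mathbb R}\frac{2P(k_0)-P(k_0+h)-P(k_0-h)}{h^2}\,dh<0. \tag{4}
$$

(a) Choose $\omega_0\in(0,1)$ with $\gamma\omega_0/(1-\omega_0^2)=Q(k_0)/P_*$, and put $v=\omega_0/k_0$. Then $H(i\omega_0,0)=P_*/(1-\omega_0^2)>P_*$. By (4) and $P'(k_0)=0$, the argument of $G$ has negative derivative at $k_0$, while that of $T(i\omega)$ increases. Lemma 1(ii), applied with $k=0$ on a short interval around $\omega_0$, gives $s_c<s_0$.

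(b) Take a sequence of critical modes with $\omega>0$, $\gamma\to\infty$ and arbitrary speeds. By (2), $\omega\to0$ and $s_c\bar P\to1$. Hence $s_c\to s_0$ and $P(\kappa_\pm)\to P_*$, so that $\kappa_+\to k_0$ and $|\kappa_-|\to k_0$.

Suppose $-\kappa_-\to k_0$ along a subsequence. Since $-\kappa_-<\kappa_+$, (4) gives $2\bar Q=Q(\kappa_+)-Q(-\kappa_-)<0$, contradicting (3). Thus $k_0>0$, $\kappa_\pm\to k_0$ and $Q(k_0)\ge0$. This proves the second assertion. It also shows that $v\to0$ and $\gamma v\to s_0Q(k_0)/k_0$.

The derivatives of $T-s_cF$ with respect to $\kappa_\pm$ are $\frac i2W(\kappa_\pm)$, where

$$
W(\kappa)=\gamma v-s_cQ'(\kappa)+i\big(2v\omega+s_cP'(\kappa)\big).
$$

Uniformly on $[\kappa_-,\kappa_+]$, the function $W$ tends to a positive real constant, $W'$ is bounded, and $\operatorname{Im}W'\to s_0P''(k_0)<0$. So eventually $\arg W$ is small and strictly decreasing on this interval. By Lemma 1(iii), $W(\kappa_+)$ and $W(\kappa_-)$ are linearly dependent over $\mathbb R$. Hence $\kappa_+=\kappa_-$, that is, $k=0$. ∎

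Thus a fixed kernel of this kind cannot give waves at all dampings. We now fix the damping and widen the inhibition. Here the two speeds may differ.

**Theorem 2.** *Let $K$ be nonincreasing on $(0,\infty)$, with moments $m_j=\int|y|^jK\,dy$. Let $L(y)=\Lambda(y/r)/r$, where $\Lambda$ has nonnegative Fourier transform, $\Lambda(0)>0$, and $\Lambda\in C^2[0,\infty)$ with $\Lambda',\Lambda''$ integrable. Put $\chi=-\Lambda'(0+)/\Lambda(0)^2$ and assume*

$$
\frac{m_2}{2}\Big(\frac1{v_K^2}+\frac1{v_L^2}\Big)+\frac{\chi}{a}\Big(\gamma+\frac{m_1}{v_K}\Big)^2<1. \tag{5}
$$

*Then there is $s_1<1$ such that, for all sufficiently large $r$, we have $s_c<s_1<1\le s_0$ and the first instability is a wave. If also $\gamma v_K\ge m_1$, every critical mode has phase speed $\omega/k=v_L+O(1/r)$.*

*Proof.* Let $\ell(\eta)=2\int_0^\infty\Lambda(y)e^{-i\eta y}dy$. Then

$$
F_L(i\omega,k)=\tfrac12\ell\big(r(\omega/v_L+k)\big)+\tfrac12\ell\big(r(\omega/v_L-k)\big). \tag{6}
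$$

Since $\operatorname{Re}\ell\ge0$, we have $\operatorname{Re}F(i\omega,k)\le1$ and $s_0\ge1$.

Put $\eta=a\Lambda(0)/\delta$ with small $\delta>0$. Two integrations by parts give

$$
-\tfrac a2\ell(\eta)=i\delta-\chi\delta^2/a+o(\delta^2).
$$

In particular $\chi\ge0$. With $d_1=m_1/v_K$ and $d_2=\frac12m_2(v_K^{-2}+v_L^{-2})$, Taylor's formula gives

$$
F_K(i\omega,\omega/v_L)=1-id_1\omega-d_2\omega^2+o(\omega^2).
$$

By (5) we can fix $\varepsilon\in(0,1)$ with $(1-d_2)(1-\varepsilon)^2>\chi(\gamma+d_1)^2/a$. Let $I$ be the interval with endpoints $(1\pm\varepsilon)\delta/(\gamma+d_1)$, and set $F_\infty(\omega)=F_K(i\omega,\omega/v_L)-\frac a2\ell(\eta)$. Uniformly on $I$,

$$
\begin{aligned}
\operatorname{Im}\big(F_\infty\overline{T(i\omega)}\big)&=\delta-(\gamma+d_1)\omega+o(\delta),\\
\operatorname{Re}F_\infty-\operatorname{Re}T(i\omega)&=(1-d_2)\omega^2-\chi\delta^2/a+o(\delta^2).
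\end{aligned}
$$

Fix $\delta$ small. The first expression then has opposite signs at the ends of $I$, and $\operatorname{Re}F_\infty/\operatorname{Re}T>1/s_1$ on $I$ for some $s_1<1$.

Now take $k(\omega)=\omega/v_L-\eta/r$. By (6), $F(i\omega,k(\omega))\to F_\infty(\omega)$ uniformly on $I$ as $r\to\infty$. A real value of $F/T$ equals $\operatorname{Re}F/\operatorname{Re}T$, so Lemma 1(ii) gives $s_c<s_1$ for large $r$.

Every critical mode now satisfies $1-\omega^2\le s_1$, that is, $\omega\ge\omega_1:=\sqrt{1-s_1}$. Suppose that $k=0$. The sine transform of a nonincreasing density is nonnegative, so $\operatorname{Im}F_K\le0$. The imaginary part of (1) then gives $\gamma\omega_1\le|\ell(r\omega/v_L)|$, which is false for large $r$. Hence the instability is a wave.

Finally, $|\operatorname{Im}F_K|\le d_1\omega$ for all $k$. If $\gamma\ge d_1$, it follows that $|F_L|\ge\gamma\omega_1(1-s_1)$ at every critical mode. Since $\ell$ vanishes at infinity, (6) shows that $r|\omega/v_L-k|$ stays bounded. ∎

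**Example.** Let $K$ and $L$ be Gaussians with standard deviations $q<r$, and let $v_K=v_L=v$. Then $M$ changes sign exactly once on $(0,\infty)$, from positive to negative. Since $\chi=0$, condition (5) reads $v>q$. Hence *for every $\gamma>0$, every $a\in(0,1)$ and every $v>q$, the first instability is a wave for all large $r$.*

The criterion of [1], which assumes short delays, does not detect these waves. It takes the critical wavenumber to maximize $-\int|y|M\cos ky\,dy$. The value of this function at $0$ exceeds its value at $k$ by at least $(cr-C)\min(k^2,1)$ for $r\ge1$, with constants $c,C>0$. For large $r$ the criterion therefore selects $k=0$.

## 3 Application to the gamma-exponential model

From now on $v_K=v_L=v$, and the kernels are those of [1]:

$$
K(y)=\frac{|y|^{p-1}e^{-|y|/q}}{2q^p\Gamma(p)},\qquad L(y)=\frac{e^{-|y|/r}}{2r},\qquad 0<p\le1,\quad q\le r. \tag{7}
$$

Apart from the case $K=L$, the ratio $K/L$ decreases strictly from a value above $1$ to $0$. So $M$ has exactly one positive root. For $r<q$, in contrast, $M$ is positive at infinity.

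The sufficient conditions for waves in [1] are $r/q>p/a$ and $(r/q)^3<p(p+1)(p+2)/(6a)$. For $p\le1$ they force $r<q$, so they cover none of the kernels (7).

Scale space so that $r=1$. Euler's beta integral gives

$$
G(\kappa)=(1+iq\kappa)^{-p}-\frac a{1+i\kappa}=\int\frac{d\nu(\tau)}{1+i\tau\kappa}-\frac a{1+i\kappa}. \tag{8}
$$

Under the probability measure $\nu$, the variable $\tau/q$ has the $\mathrm{Beta}(p,1-p)$ law, and it equals $1$ if $p=1$. Its first two moments are $p$ and $p(p+1)/2$. Since $\tau\le1$, we have $P>0$.

Put $\sigma=\kappa^2$ and

$$
e_j(\sigma)=\int\Big(\frac{\tau(1+\sigma)}{1+\tau^2\sigma}\Big)^jd\nu(\tau),\qquad j=1,2.
$$

Then

$$
Q=\frac{\kappa\,(a-e_1)}{1+\sigma},\qquad \frac{dP}{d\sigma}=\frac{a-e_2}{(1+\sigma)^2}. \tag{9}
$$

If $K=L$, then $e_j\equiv1$. Otherwise $e_j'>0$, and $e_j>a$ for large $\sigma$. Hence the hypotheses of Theorem 1 hold. If $Q(k_0)>0$, an oscillation can come first at every damping. In the opposite case there is an explicit bound.

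**Lemma 2.** *For the kernels (7), if $Q(k_0)\le0$ and $\gamma\ge1$, the first instability is stationary at every speed.*

*Proof.* **Step 1.** We show that

$$
Q(\kappa)^2\le P_*\big(P_*-P(\kappa)\big)\qquad\text{if }\kappa>0\text{ and }Q(\kappa)>0. \tag{10}
$$

If such a $\kappa$ exists, then $e_2(0)\le e_1(0)<a$, so $k_0>0$. By (9) and the hypothesis, there is $\kappa_0\in(\kappa,k_0]$ with $Q(\kappa_0)=0$ and $P'(\kappa_0)\ge0$.

Write $G=g(i\kappa)/(1+i\kappa)$, where

$$
g(z)=1-a+\int\frac{(1-\tau)z}{1+\tau z}\,d\nu(\tau).
$$

This is a nonzero complete Bernstein function. The reciprocal of such a function is a Stieltjes function [9, Theorem 7.3]. That is,

$$
\frac1{g(z)}=c_0+\int_{[0,\infty)}\frac{d\mu(u)}{u+z}
$$

with $c_0\ge0$ and a positive measure $\mu$ satisfying $\int d\mu/(1+u)<\infty$. For $\phi(\sigma)=\operatorname{Re}(1/G)=P/(P^2+Q^2)$ we obtain

$$
\phi(\sigma)=c_0+\int\frac{u+\sigma}{u^2+\sigma}\,d\mu,\qquad (1+\sigma)^2\phi'(\sigma)=\int u(u-1)\Big(\frac{1+\sigma}{u^2+\sigma}\Big)^2d\mu .
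$$

The last integrand is nondecreasing in $\sigma$, both for $u\le1$ and for $u\ge1$. At $\sigma=\kappa_0^2$ we have $\phi'=-P^{-2}\,dP/d\sigma\le0$. Hence $\phi$ is nonincreasing on $(0,\kappa_0^2]$, and $\phi(\kappa^2)\ge1/P(\kappa_0)\ge1/P_*$. This says that $Q^2\le P(P_*-P)$, which implies (10).

**Step 2.** We show that

$$
Q(\kappa)-Q(\eta)\le P_*-P(\kappa)\qquad\text{if }0<\eta<\kappa\text{ and }Q(\eta)<0. \tag{11}
$$

If $\kappa\eta<1$, then $\kappa/(1+\kappa^2)>\eta/(1+\eta^2)$, and (9) makes the left side negative. So assume $\kappa\eta\ge1$.

Write $(1+i\tau\kappa)^{-1}=P_\tau(\kappa)+iQ_\tau(\kappa)$. For any $0\le\rho\le\eta<\kappa$, direct computation gives

$$
Q_\tau(\kappa)-Q_\tau(\eta)=R(\tau,\rho)\big(P_\tau(\rho)-P_\tau(\kappa)\big),
$$

where

$$
R(\tau,\rho)=\frac{(\kappa-\eta)(\tau^2\kappa\eta-1)(1+\tau^2\rho^2)}{\tau(\kappa^2-\rho^2)(1+\tau^2\eta^2)},\qquad R(\tau,0)\le\frac{\tau\eta}{1+\tau^2\eta^2}\le\frac12. \tag{12}
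$$

It suffices to find $\rho$ with $R(\tau,\rho)\le R(1,\rho)\le1$ for all $\tau\in(0,1]$. Indeed, $R(1,\rho)\ge0$, and (8) then gives

$$
Q(\kappa)-Q(\eta)\le R(1,\rho)\big(P(\rho)-P(\kappa)\big)\le P_*-P(\kappa).
$$

The function $R(\tau,\eta)=(\tau\kappa\eta-1/\tau)/(\kappa+\eta)$ increases with $\tau$. So $\rho=\eta$ works if $R(1,\eta)\le1$.

Otherwise (12) and continuity give $\rho\in(0,\eta)$ with $R(1,\rho)=1$. Put $u=1/\tau$ and $c=\kappa^2-\rho^2\ge\kappa(\kappa-\eta)$. The inequality $R(\tau,\rho)\le1$ is equivalent to

$$
\Pi(u):=cu(u^2+\eta^2)-(\kappa-\eta)(\kappa\eta-u^2)(u^2+\rho^2)\ge0 .
$$

It holds for $u\ge1$, because $\Pi(1)=0$ and $\Pi'(u)\ge c(3u^2+\eta^2-2\eta u)\ge0$. This proves (11).

**Step 3.** Suppose that $s_c<s_0$ and take a critical mode, so that $\bar Q>0$.

If $\kappa_-\ge0$ or $Q(\kappa_-)\le0$, then (10) bounds the positive parts of both $Q(\kappa_\pm)$. Convexity gives $\bar Q^2\le P_*(P_*-\bar P)$.

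Otherwise $\kappa_-=-\eta$ with $0<\eta<\kappa_+$ and $Q(\eta)<0$. Then (11) and $P>0$ give

$$
\bar Q^2\le\tfrac14\big(P_*-P(\kappa_+)\big)^2\le\tfrac12P_*(P_*-\bar P).
$$

Since $\gamma\ge1$, both cases contradict the strict form of (3). ∎

**Theorem 3.** *Let $0<p\le1$, $0<a<1$ and $\gamma\ge1$. There are ranges $q\le r$ and a common speed for which the kernels (7) give an oscillatory first instability if and only if*

$$
a>\frac{2p}{1+p}.
$$

*In that case every sufficiently large ratio $r/q$ works for all $\gamma>0$, with a speed depending on $\gamma$. The bound $1$ on $\gamma$ cannot be replaced by a smaller constant.*

*Proof.* Suppose that the first instability is oscillatory. By Lemma 2, $Q(k_0)>0$. Then $k_0>0$, and (9) gives $e_1<a=e_2$ at $\sigma=k_0^2$. The Appendix shows that

$$
\max\big(e_1,\ e_1^2/e_2\big)\ge\frac{2p}{1+p}\qquad\text{for all }\sigma>0. \tag{13}
$$

At $k_0^2$ both entries of the maximum are less than $a$. Hence $a>2p/(1+p)$.

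Conversely, this inequality allows us to choose $c>0$ with $cp<a<c^2p(p+1)/2$. At $\sigma=c/q$ we have $e_1\to cp$ and $e_2\to c^2p(p+1)/2$ as $q\to0$, while $e_2(0)\le q^2$. For small $q$ it follows that $0<k_0^2<c/q$ and $e_1(k_0^2)<a$. Thus $Q(k_0)>0$, and Theorem 1(a) applies.

For the last assertion, we show that $\gamma^2<a$ allows an oscillatory first instability for every $p$, including $p=1$. As $q\to0$, $G$ tends locally uniformly to $G_0=P_0+iQ_0=1-a/(1+i\kappa)$. Choose $\kappa>1$ with

$$
\frac{Q_0^2}{1-P_0}=\frac{a\kappa^2}{1+\kappa^2}>\gamma^2 .
$$

At this point $Q_0/P_0=a\kappa/(1-a+\kappa^2)$ has negative derivative. Choose $\omega\in(0,1)$ with $\arg T(i\omega)=\arg G_0(\kappa)$, and put $v=\omega/\kappa$. The positive number $u=G_0/T$ satisfies $u(u-P_0)=Q_0^2/\gamma^2>1-P_0$, so $u>1$. Lemma 1(ii), applied with $k=0$ near $\omega$, gives $s_c<1\le s_0$ for small $q$. ∎

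The values $p=1/2$ and $a=0.8$ used in [1] satisfy the condition, since $2p/(1+p)=2/3$. A difference of two exponentials with $a<1$ never does. Next we determine when the oscillation can travel.

**Theorem 4.** *Fix $0<p\le1$ and $0<a<1$, and consider the kernels (7) with a common speed.*

*(a) If $\gamma<\sqrt{a/2}$, then for each sufficiently large $v/q$ the first instability is a wave for all sufficiently large $r/q$.*

*(b) There is $C(p,a)$ such that no critical mode is travelling, at any speed, if $r/q\ge C(p,a)$ and $\gamma\ge1/\sqrt2$.*

*(c) There is $\gamma_0(p,a)$ such that no critical mode is travelling, at any speed and for any $r\ge q$, if $\gamma\ge\gamma_0(p,a)$.*

Letting $a\to1$ in (a) shows that $1/\sqrt2$ is the best constant in (b) that is independent of $a$.

*Proof.* (a) Apply Theorem 2 with $\chi=2$, $m_1=pq$ and $m_2=p(p+1)q^2$.

(b) Suppose there is a sequence of travelling critical modes with $r=1$, $q\to0$ and $\gamma\ge1/\sqrt2$. Write $s=s_c$. Since $P\le1$ and $P(q^{-1/2})\to1$, we have $P_*\to1$ and $s\le1+o(1)$. Also $2s\ge|T(i\omega)|\ge\sqrt7/4$.

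**Step 1: $q\kappa_+\to0$.** Write $F_K=1-\alpha+i\beta$ and $-aF_L=-\alpha'+i\beta'$, where $\alpha,\alpha'\ge0$. By (3),

$$
\beta+\beta'>0,\qquad(\beta+\beta')^2\ge\tfrac12(\alpha+\alpha')-o(1). \tag{14}
$$

Suppose that $q\kappa_+$ stays away from zero along a subsequence. Then so does $\alpha$, and $\kappa_+\to\infty$. After passing to a further subsequence, there are two cases.

If $\kappa_-$ is bounded, then $\beta\le o(1)$ and $F_L=\frac12(1+i\kappa_-)^{-1}+o(1)$. Hence $\beta'^2\le\frac a2\alpha'+o(1)$, which contradicts (14).

If $|\kappa_-|\to\infty$, then $\alpha',\beta'\to0$. Moreover,

$$
\beta\le\tfrac14\int\big(1-P_\tau(\kappa_+)\big)d\nu\le\min\big(\tfrac14,\tfrac\alpha2\big).
$$

The first inequality follows from (12) with $\rho=0$ when $\kappa_-<0$, and from $\beta\le0$ otherwise. So $\max(\beta,0)^2\le\alpha/8$, which again contradicts (14).

**Step 2: the Jacobian does not vanish.** Put $\Omega=\omega/v$, $X=\Omega^2$ and $n=\Omega^2-k^2-1$. Since $\omega,k>0$, the pair $(X,n)$ gives local coordinates. With $N_\tau=(1-\tau^2(n+1))^2+4\tau^2X$, we have $F_K=f-i\Omega h$, where

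$$
f=\frac12+\int\frac{1-\tau^4(n+1)^2}{2N_\tau}\,d\nu,\qquad h=\int\frac{\tau(1+\tau^2(n+1))}{N_\tau}\,d\nu .
$$

By Step 1, $q^2X\to0$ and $q^2n\to0$. Denoting partial derivatives by subscripts, we obtain

$$
h\sim pq,\qquad f_X\le0,\qquad f_X,f_n=O(q^2),\qquad h_X,h_n=O(q^3).
$$

Set $A=sf-1+v^2X$, $B=\gamma v+sh$ and $b=sa$. Equation (1) reads

$$
A-i\Omega B=bF_L=b\,\frac{1+i\Omega}{-n+2i\Omega},
$$

or equivalently

$$
2XB-nA=b,\qquad 2A+nB=b. \tag{15}
$$

By Lemma 1(iii), the Jacobian $J$ of the two left sides with respect to $(X,n)$ vanishes at the critical mode. With $N=n^2+4X$, expansion gives

$$
\begin{aligned}
J={}&2B^2+(2A-nB)A_X\\
&+4BA_n+2nBB_n+(2XB+nA)B_X-N(A_XB_n-A_nB_X).
\end{aligned}
$$

At the mode, $A=b\operatorname{Re}F_L\in(0,b]$. From (15) we obtain

$$
|nB|\le b,\qquad 2XB+nA=4XB-b,\qquad NB=b(n+2)\le b(X+1).
$$

The definition of $B$ gives $v^2\le2B^2$ and $q=O(B)$. Therefore $A_X=O(B^2)$, $A_n=O(q^2)$ and $B_X,B_n=O(q^3)$.

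The four terms in the second line of $J$ are thus, in order,

$$
O(q^2B),\qquad O(q^3),\qquad O\big(q^3(XB+1)\big),\qquad O\big(q^3(X+1)B\big).
$$

Each is $o(B^2)$, because $q^2X\to0$. For the remaining term, $f_X\le0$ gives

$$
(2A-nB)A_X=(4A-b)(v^2+sf_X)\ge-bv^2-O(q^2A).
$$

Here $A\le o(1)+v^2X$, so $q^2A=o(B^2)$. Since $b\le a+o(1)$, we conclude that

$$
J\ge2B^2-bv^2-o(B^2)\ge\big(2-2a-o(1)\big)B^2>0,
$$

a contradiction.

(c) Otherwise there are travelling critical modes with $r=1$ and $\gamma\to\infty$. By (b) we may assume that $q$ tends to a limit in $(0,1]$. By (8), the functions $G,G',G''$ then converge uniformly on $\mathbb R$, and the limit satisfies the hypotheses of Theorem 1. The limits taken in the proof of Theorem 1(b) are therefore unchanged, with $k_0$ referring to the limiting kernel. That proof gives $k=0$ eventually, a contradiction. ∎

These bounds depend on the cusp of the exponential. For any $0<\varepsilon<1$, replace its profile by

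$$
\Lambda_\varepsilon(y)=\frac{e^{-|y|}-\varepsilon e^{-|y|/\varepsilon}}{2(1-\varepsilon^2)} .
$$

This changes $L$ by a relative amount $O(\varepsilon)$. The ratio $K/L$ is still decreasing, so $M$ keeps its single positive root. The Fourier transform of $\Lambda_\varepsilon$ is $1/((1+k^2)(1+\varepsilon^2k^2))>0$, and now $\chi=0$. By Theorem 2, for every $p$, $a$ and $\gamma$, a wave comes first whenever $v>q\sqrt{p(p+1)}$ and $r$ is large enough.

## 4 Summary

Local excitation and lateral inhibition with a single sign change can produce a wave as the first instability at any damping and with arbitrarily weak inhibition. Differences of Gaussians with wide inhibition and $v>q$ suffice.

The one-root kernels of [1] behave differently at a common speed. With wide inhibition they allow waves only below the sharp damping $1/\sqrt2$. For $\gamma\ge1$ they allow an oscillatory first instability exactly when $a>2p/(1+p)$, and with wide inhibition it is then a global oscillation.

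We have not proved that the constant $1/\sqrt2$ persists when the two ranges are comparable. There Theorem 4(c) gives only a finite bound depending on $p$ and $a$. All results concern the linear onset, so the nonlinear stability of the emerging waves remains to be studied.

## Appendix: Proof of inequality (13)

Let $\theta=\arctan(q\kappa)$, so that $(1+iq\kappa)^{-p}=e^{-ip\theta}\cos^p\theta$. Comparing (8) with (9) gives

$$
e_1=\Big(\kappa+\frac1\kappa\Big)\cos^p\theta\,\sin p\theta,\qquad e_2=\frac{pq(1+\kappa^2)^2}{2\kappa}\cos^{p+1}\theta\,\sin\big((p+1)\theta\big).
$$

**Case $\theta\ge\pi/3$.** Since $\kappa\ge\tan\theta>1$, we have $\kappa+1/\kappa\ge1/(\sin\theta\cos\theta)$. Using $\sin p\theta\ge p\sin\theta$ and $2^p\le1+p$, we obtain

$$
e_1\ge p\cos^{p-1}\theta\ge p\,2^{1-p}\ge\frac{2p}{1+p}.
$$

**Case $\theta\le\pi/3$.** The product formula for the sine gives, for $0<u<\pi$,

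$$
\psi(u):=\log\frac u{\sin u}=\sum_{j\ge1}c_ju^{2j},\qquad c_j=\frac{\zeta(2j)}{j\pi^{2j}}.
$$

We have $\log\cos\theta=\psi(\theta)-\psi(2\theta)$ and

$$
\frac{e_1^2}{e_2}=\frac{2\cos^p\theta\,\sin^2p\theta}{p\sin\theta\,\sin((p+1)\theta)} .
$$

Therefore

$$
\log\Big(\frac{1+p}{2p}\,\frac{e_1^2}{e_2}\Big)=\big[(1+p)\psi(\theta)-2\psi(p\theta)\big]+\big[\psi((1+p)\theta)-p\psi(2\theta)\big].
$$

Since $\psi(p\theta)\le p^2\psi(\theta)$ and $\psi(\theta)\ge\theta^2/6$, the first bracket is at least

$$
(1-p)(1+2p)\frac{\theta^2}6\ge\frac12p(1-p)\theta^2 .
$$

For the second bracket we use

$$
\Big(\frac{1+p}2\Big)^{2j}-p\ge p^j-p\ge-(j-1)p(1-p).
$$

Since $(2\theta/\pi)^2\le4/9$, the second bracket is at least

$$
-p(1-p)\,\zeta(4)\sum_{j\ge2}\Big(\frac{2\theta}\pi\Big)^{2j}\ge-\frac{8\pi^2}{225}\,p(1-p)\theta^2 .
$$

As $8\pi^2/225<1/2$, the sum of the two brackets is nonnegative. Hence $e_1^2/e_2\ge2p/(1+p)$. ∎
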